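# Exact Gaussian Aggregation and Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantizers with exactly Gaussian error let a federated system obtain its privacy noise from compression, and homomorphic ones can be run through secure aggregation. This paper determines their optimal communication cost. For inputs in any convex body $K\subset\mathbb R^d$, we find the minimum over all finite abelian groups, encoders and decoders, up to $o(1)$ bits as the number of clients grows. It depends on $K$ only through the determinant of the densest lattice packing of $K$. For Euclidean balls in high dimension, the packing term is between $0.599$ and $1$ bit per coordinate, and it can be avoided by tolerating a total variation error $2^{-o(d)}$. Without clipping, a sphere packing bound already holds for two clients. With clipping and few clients, a nonlinear mechanism reduces the term to $0.378$ bit per coordinate, below what any sphere packing allows.

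## 1 INTRODUCTION

In federated learning (FL), a server repeatedly adds up vectors held by many clients. Secure aggregation (SecAgg) hides the individual messages and reveals only their sum in a finite group $G$ (Bonawitz et al., 2017). Each client then uploads $\log|G|$ bits. Hegazy, Leluc, Li and Dieuleveut (2024) showed that the quantization error of such a sum can be made exactly Gaussian, with uses in differential privacy (DP), Langevin dynamics and randomized smoothing. They bounded the cost of their aggregate mechanism from above. This leaves two questions: *(i) What is the smallest possible cost of an exactly Gaussian secure sum? (ii) Does exactness itself have a price?*

**Related work.** For one sender, exactness is cheap. Any channel can be simulated within a logarithmic term of its mutual information (Li and El Gamal, 2018), and quantizers with prescribed error are known in one and several dimensions (Hegazy and Li, 2022; Ling and Li, 2024). Computing sums through group structure goes back to Körner and Marton (1979). Krithivasan and Pradhan (2009) introduced nested lattices for lossy sums, and Davies et al. (2021) used lattices modulo a sublattice for mean estimation. Under SecAgg, Kairouz et al. (2021) tolerate rare wrap-around errors, and Chen et al. (2022) find the cost of private mean estimation up to logarithmic factors.

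The closest precedent is due to Kovačević and Tan (2017). They proved that the smallest abelian group containing a $B_h$ set of $d+1$ elements is governed, as $h\to\infty$, by the lattice packing density of the simplex. That problem is noiseless, and the $d+1$ elements generate the lattice directly. Here the inputs form a continuum and each client has its own arbitrary randomized encoder, so the lattice has to be found. In this respect our converse resembles the reductions of protocols to linear sketches (Li et al., 2014; Hosseini et al., 2019), but it may lose only $o(1)$ bits.

**Contributions.** (1) We determine the optimal cost for every convex body as the number of clients grows (Theorem 1). The main step shows that an efficient mechanism over an arbitrary group contains a pair of nested lattices. (2) We show that exact noise costs linearly more bits than approximate noise on the Euclidean ball, and prove a packing bound for every $n\ge2$ when inputs are not clipped (Theorem 2). (3) For few clients, we construct a mechanism that beats the packing bound (Theorem 3).

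**Notation.** We write $\log$ in base $2$, $|\cdot|$ for the Euclidean norm or the cardinality, $\mathbb B$ for the unit ball, $\mathbf e_j$ for the coordinate vectors, and $\varphi_v$ for the density of $\mathcal N(0,vI_d)$. Lattices have full rank and covolume $\det\Lambda$. All proofs are in the appendix.

## 2 BACKGROUND, MOTIVATION

**Secure sums.** Each of $n$ clients holds a point $x_i$ of a convex body $K\subset\mathbb R^d$. The clients and the server share randomness $S$, independent of the data, and may also use private randomness.

**Definition 1** (Exact mechanism). A mechanism consists of a finite abelian group $G$ determined by $S$, messages $M_i=f_i(x_i,S)\in G$, and an output $Y=\psi(\sum_iM_i,S)$. It is *exact* if
$$Y-\sum_{i=1}^nx_i\sim\mathcal N(0,\sigma^2I_d)\qquad\text{for all }x_1,\dots,x_n\in K.$$
Its cost is $\mathbb E\log|G|$. The infimum over exact mechanisms is $C_n(K,\sigma)$.

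This is the aggregate additive independent noise quantization (AINQ) property of Hegazy et al. (2024), written for the sum. Their homomorphic mechanisms are covered after reduction by a large enough modulus. We do not require $\psi$ to be a homomorphism.

**Example 1** (Irwin–Hall mechanism). Let $K$ be an interval of length $t$. Subtractive dithering with step $\sigma\sqrt{12/n}$ gives an error of variance $\sigma^2$, which is not Gaussian. A modulus that never wraps around costs $\log\big(n^{3/2}t/(\sigma\sqrt{12})\big)+o(1)$ bits.

**Application: differential privacy.** The Gaussian mechanism calibrates $\sigma$ to the diameter of $K$ and to the privacy level, and neither depends on $n$. We therefore first fix $K$ and $\sigma$ and let $n\to\infty$.

**Two geometric constants.** Let $\delta_L(K)$ be the largest density of a lattice packing by translates of $K$. An optimal lattice has determinant $\operatorname{vol}(K)/\delta_L(K)$. Let $\delta(\mathbb B)$ be the largest density of any sphere packing. The bounds of Minkowski–Hlawka and of Kabatiansky and Levenshtein (1978) give
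$$2^{-d}\le\delta_L(\mathbb B)\le\delta(\mathbb B)\le2^{-(0.599-o(1))d}.\tag{1}$$

**Definition 2** (Rounding constant). A *rounding error* for $\Lambda$ is a bounded random vector that is uniform modulo $\Lambda$. Let $\Gamma_d$ be the infimum of those $v$ for which some lattice of determinant $1$ has finitely many independent rounding errors $E_1,\dots,E_m$ with
$$\mathbb E\,e^{\langle\tau,E_1+\dots+E_m\rangle}\le e^{mv|\tau|^2/2}\qquad\text{for all }\tau\in\mathbb R^d.$$

This is a sub-Gaussian version of the optimal normalized second moment of a lattice quantizer.

**Proposition 1.** We have $\Gamma_1=1/12$, and $1\le2\pi e\,\Gamma_d\le1+O((\log d)/d)$ as $d\to\infty$.

## 3 LATTICE MECHANISMS

### 3.1 Rounding with Exact Noise

Let $E_i$ be a rounding error for $\Lambda$, and let $U_i$ be a shared dither, uniform on a fundamental cell. Client $i$ draws $E_i$ conditionally on $E_i\equiv U_i-x_i\pmod\Lambda$ and sets
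$$\lambda_i=x_i+E_i-U_i\in\Lambda.$$
With independent dithers, the $E_i$ are independent and have their prescribed laws for all inputs. Their sum is bounded, hence not Gaussian. We correct this by occasionally refining the lattice, following the mixture idea of Hegazy et al. (2024) and the dyadic refinement of Shahmiri et al. (2024).

**Proposition 2** (Exact noise). Let $\gamma,\theta\in(0,1)$. Suppose that $\sum_iE_i+Z$ has density at most $\theta^{-1}\varphi_{(1-\gamma)\sigma^2}$ for some independent $Z$. Draw a shared level $k\ge0$ with probability $\theta(1-\theta)^k$, and let the clients round with $\gamma^{k/2}\Lambda$ and $\gamma^{k/2}E_i$. Then a server that knows $\sum_i\lambda_i$ can produce an exact output.

Refinement increases the expected value of $-\log\det$ of the lattice by
$$\frac{d(1-\theta)}{2\theta}\log\frac1\gamma.\tag{2}$$
In the *nested lattice mechanism*, client $i$ sends $\lambda_i$ modulo a sublattice that packs a slight enlargement of $nK$. The server then recovers $\sum_i\lambda_i$ with certainty.

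### 3.2 Theoretical Analysis

**Theorem 1** (Optimal cost). For every convex body $K\subset\mathbb R^d$ and every $\sigma>0$, as $n\to\infty$,
$$\boxed{\;C_n(K,\sigma)=\frac{3d}2\log n+\log\frac{\operatorname{vol}K}{\delta_L(K)}+\frac d2\log\frac{\Gamma_d}{\sigma^2}+o(1).\;}$$
Nested lattice mechanisms attain this cost. For every exact mechanism, $\log|G|$ is at least the right-hand side with probability at least $1-2/n$.

For $d=1$, the optimal cost of exact Gaussian noise equals the cost in Example 1. In general, the rounding constant cancels when two bodies are compared.

**Corollary 1** (Equivalence with lattice packing). If $K'$ is a cube with the same volume as $K$, then
$$\lim_{n\to\infty}\big(C_n(K,\sigma)-C_n(K',\sigma)\big)=\log\frac1{\delta_L(K)}.$$

Computing this limit is therefore the lattice packing problem. For the ball it equals $\log(384/\pi^4)$ when $d=8$ and $\log(12!/\pi^{12})$ when $d=24$. The optimal moduli are then the $E_8$ and Leech lattices (see Cohn and Kumar, 2009).

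**Proposition 3** (Approximate noise). If the error need only be within total variation $\eta\in(0,1)$ of $\mathcal N(0,\sigma^2I_d)$, the cost in Theorem 1 is achievable with $\delta_L(K)$ replaced by $\eta$.

By (1), for the ball and large $n$, exact noise costs at least $(0.599-o(1))d$ more bits than noise accurate to any $\eta=2^{-o(d)}$. A wrap-around produces an error of order $n$, and a Gaussian tail leaves almost no probability for such an error.

## 4 MECHANISMS IN HIGH DIMENSION

The proof of Theorem 1 needs $n$ to be at least exponential in $d$. We now let $d\to\infty$ with fewer clients. By Proposition 1, the formula of Theorem 1 for the ball, without its packing term, is within $O(\log d)$ of
$$C_0=\log\operatorname{vol}(n\mathbb B)+\frac d2\log\frac n{2\pi e\sigma^2}.$$

### 4.1 Unclipped Inputs

Near an optimum, the gradients of heterogeneous clients may be large while their mean is small. Let $C_n'$ be the optimal cost when exactness is required for all $x_1,\dots,x_n\in\mathbb R^d$ whose mean lies in $\mathbb B$.

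**Theorem 2** (Packing bound without clipping). Let $d\to\infty$ with $n\ge2$, $\sigma\le d^{-5}$ and $\log(n/\sigma)=o(d)$. Then
$$\log\frac1{\delta(\mathbb B)}-o(d)\le C_n'-C_0\le\log\frac1{\delta_L(\mathbb B)}+o(d).$$
The lower bound holds even if the server sees every message.

### 4.2 Labelled Mechanism

With clipped inputs, one can use a modulus that does not pack the ball. Each input then points towards only a few short vectors of the modulus. A label of $O(\log d)$ bits per client is enough to resolve the ambiguities they cause.

**Theorem 3** (Below the packing bound). Let $d\to\infty$ with $n=o(d/\log d)$ and $\sigma^2d/n\to0$. Then
$$C_n(\mathbb B,\sigma)\le C_0+\frac d2\log\frac{27}{16}+o(d).$$

Since $\frac12\log\frac{27}{16}<0.378<0.599$, the formula of Theorem 1 fails in this regime.

| Setting | Noise | Packing term |
|---|---|---|
| Any $K$, $n\to\infty$ | Exact | $\log(1/\delta_L(K))$ |
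| Any $K$, $n\to\infty$ | Within $\eta$ | At most $\log(1/\eta)$ |
| Unclipped, $n\ge2$ | Exact | Between $0.599d$ and $d$ |
| Ball, $n=o(d/\log d)$ | Exact | At most $0.378d$ |

*Table 1: Comparison of the settings. The last two rows omit $o(d)$ terms.*

**Remark** (Scope). The mechanisms are analyzed in expected length. We claim neither computational efficiency nor privacy against the server. The optimal constant in Theorem 3 and the value of $\Gamma_d$ for $d\ge2$ are not determined here.

# Appendix

Appendix A analyzes the lattice mechanisms. Appendix B proves the lower bound of Theorem 1. Appendix C treats high dimension. We use the following case of Ordentlich, Regev and Weiss (2023, Theorem 1.3).

**Smooth covering theorem.** For $d>25$ and $\epsilon\in(0,1)$, there is a lattice of determinant $1$ such that every Euclidean ball of volume $V\ge2^{118}\epsilon^{-12}d^3$ contains between $(1-\epsilon)V$ and $(1+\epsilon)V$ lattice points.

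## A Proofs for the lattice mechanisms

Translating the inputs, we assume throughout that $0$ is interior to $K$.

### A.1 Proof of Proposition 1

A rounding error for a lattice of determinant $1$ has density at most $1$. Its differential entropy is thus nonnegative, so its variance per coordinate is at least $1/(2\pi e)$. For $d=1$, a density bounded by $1$ has variance at least $1/12$. Expanding Definition 2 at $\tau=0$ gives both lower bounds. The uniform law on $[-1/2,1/2]$ attains $1/12$.

For large $d$, apply the smooth covering theorem with $\epsilon=1/d$ and a ball $R\mathbb B$ of volume $2^{118}d^{15}$. Pick a uniform coset of the lattice, and let $E$ be uniform among its points in $R\mathbb B$. Then $E$ is a symmetric rounding error. Its density is at most $a=(1-1/d)^{-1}$ times that of a uniform point $X$ of the ball. Hence
$$\mathbb Ee^{\langle\tau,E\rangle}\le1+a\,\mathbb E[\cosh\langle\tau,X\rangle-1]\le(\mathbb E\cosh\langle\tau,X\rangle)^a\le e^{aR^2|\tau|^2/(2d)}.$$
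By Stirling's formula, $2\pi e\,aR^2/d=1+O((\log d)/d)$. ∎

### A.2 Proof of Proposition 2

Write $\varphi_{(1-\gamma)\sigma^2}=\theta h+(1-\theta)g$, where $h$ is the density of $\sum_iE_i+Z$ and $g$ is a density. If $N_0,N_1,\dots$ are independent with density $\varphi_{(1-\gamma)\sigma^2}$, then $\sum_j\gamma^{j/2}N_j\sim\mathcal N(0,\sigma^2I_d)$.

Generate each $N_j$ by first choosing $h$ with probability $\theta$ and $g$ otherwise. The first index at which $h$ is chosen has the law of $k$. The server knows
$$\sum_i(\lambda_i+U_i)=\sum_ix_i+\gamma^{k/2}\sum_iE_i.$$
It adds $\gamma^{k/2}Z$, which completes the term of index $k$. It samples all other terms conditionally on $k$ and adds them. ∎

### A.3 Proof of the upper bound in Theorem 1

Take $v,\Lambda,E_1,\dots,E_m$ as in Definition 2, and fix $\gamma,\theta\in(0,1)$. The means of the $E_j$ sum to zero, so we may center each one. Assign their laws to the clients cyclically, and put $T_n=n^{-1/2}\sum_{i\le n}E_i$. Then $T_n$ converges in law to some $\mathcal N(0,\Sigma)$ with $\Sigma\preceq vI$. For large $n$, we have $\mathbb Ee^{\langle\tau,T_n\rangle}\le e^{(v+\gamma)|\tau|^2/2}$, using Hoeffding's lemma for the last incomplete cycle.

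Let $Z$ be the sum of two independent vectors. One is $\mathcal N(0,\gamma I)$. The other is $\mathcal N(0,(v+2\gamma)I-\Sigma)$ conditioned on a ball of probability at least $\sqrt\theta$. The density $h_n$ of $T_n+Z$ converges uniformly to a density bounded by $\theta^{-1/2}\varphi_{v+3\gamma}$.

For the tails, use $\varphi_\gamma(z)\le\varphi_\gamma(0)e^{-\langle\tau,z\rangle+\gamma|\tau|^2/2}$ with $\tau=y/(v+2\gamma)$. This gives
$$h_n(y)\le C\exp\Big(-\frac{|y|^2}{2(v+2\gamma)}+C|y|\Big)$$
with $C$ independent of $n$. The right side is below $\varphi_{v+3\gamma}(y)$ outside a fixed ball. So $h_n\le\theta^{-1}\varphi_{v+3\gamma}$ everywhere for large $n$. Proposition 2 therefore applies to $a\Lambda$, where $a^2=(1-\gamma)\sigma^2/(n(v+3\gamma))$.

Let $\Lambda^*$ be an optimal packing lattice for $K$, so it has no nonzero point in the interior of $K-K$. At level $k$, multiply a fixed basis of $\Lambda^*$ by $(1+\gamma)n$ and round it to $\gamma^{k/2}a\Lambda$. This gives a sublattice $\Lambda_c=(I+o(1))(1+\gamma)n\Lambda^*$, uniformly in $k$. It has no nonzero point in $(1+\gamma/2)n(K-K)$.

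The vector $\sum_i(\lambda_i+U_i)$ lies in $nK+O(\sqrt n)\mathbb B\subset(1+\gamma/2)nK$. Hence $\sum_i\lambda_i$ is determined by its class in $G=\gamma^{k/2}a\Lambda/\Lambda_c$, and
$$|G|=(1+o(1))\frac{((1+\gamma)n)^d\operatorname{vol}K}{\delta_L(K)\,(\gamma^{k/2}a)^d}.$$
Use (2), then let $n\to\infty$, $\theta\to1$, $\gamma\to0$ and $v\to\Gamma_d$, in this order. ∎

### A.4 Proof of Proposition 3

Keep the rounding of A.3. The sum $\sum_i\lambda_i$ lies in a known convex set that contains at most $N=((1+\gamma)n)^d\operatorname{vol}K/(\gamma^{k/2}a)^d$ lattice points. Choose a prime $p\ge N/\eta$ with $p=(1+o(1))N/\eta$. The clients send the image of $\lambda_i$ under a shared uniform homomorphism to $\mathbb Z_p$.

No two distinct candidates differ by $p$ times a lattice vector, since the segment between them would contain more than $N$ lattice points. Each false candidate thus collides with the true one with probability $1/p$. Decoding fails with probability at most $\eta$, and otherwise the output is that of the exact mechanism. ∎

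## B Proof of the lower bound in Theorem 1

Absorb all private randomness into $S$. The constants $c,C$ and all $o(\cdot)$ terms below are independent of the mechanism and of $S$. Put
$$\mathcal X=K\cap n^{-1}\mathbb Z^d,\qquad\alpha=\frac1{10(d+2)},\qquad Q=\lceil n^{1/10}\rceil.$$
Choose multiples $s\sim n^{-1/2+\alpha}$ and $s'\sim n^{-1/2+\alpha/2}$ of $1/n$, and a multiple $L\sim n/\log^4n$ of $8d$. Let $P=[0,s')^d$, and let $\lfloor x\rfloor$ denote rounding down to the grid $n^{-1}\mathbb Z^d$.

### B.1 Fixing the randomness

Write $\operatorname{err}(x)$ for the error on a configuration $x\in\mathcal X^n$, and let $\kappa=(1-1/n)/(2\sigma^2)$. Exactness gives $\mathbb E_Se^{\kappa|\operatorname{err}(x)|^2}=n^{d/2}$. By Markov's inequality, each of the following holds with probability at least $1-1/n$.

**(a)** Every configuration in $\mathcal X^n$ has error at most $r/2$, where $r=C\sqrt{n\log n}$. Hence two configurations with the same group sum have true sums within $r$ of each other.

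**(b)** For independent $X_i$ uniform on $P$,
$$\sum_{|J|\le n/\log^2n}\ \sum_{y\in\mathcal X^J}\mathbb E_X\exp\big(\kappa\,|\operatorname{err}((\lfloor X_i\rfloor)_{i\notin J},y)|^2\big)\le e^{o(n)}.$$

Indeed, there are $e^{O(n\log n)}$ configurations in (a) and $e^{o(n)}$ terms in (b). Fix an $S$ satisfying both. We may assume $|G|\le n^{3d/2+\alpha}$, since otherwise the claimed bound holds.

### B.2 A few clients can imitate the others

This step uses almost-periods, in the spirit of Croot and Sisask (2010). Work in the group $\mathbb R^d\times G$. Put
$$V_i=\{(x,f_i(x)):x\in\mathcal X\},\qquad V_J=\sum_{i\in J}V_i.$$
For every $J$, we have $|V_J|\le Cn^{2d}|G|\le n^{4d}$.

Start from $J=\emptyset$. While some $i\notin J$ satisfies $|V_J+V_i|\ge(1+1/L)|V_J|$, add it to $J$. The process stops with $|J|\le CL\log n\le n/\log^2n$. Let $I$ be the complement of $J$, and set
$$D=\bigcup_{i\in I}(V_i-V_i).$$
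This set is symmetric and contains $0$. Write $\ell D$ for the set of sums of at most $\ell$ of its elements, with repetition allowed.

If $i\in I$ and $a,a'\in V_i$, then $V_J+a$ and $V_J+a'$ both lie in $V_J+V_i$. Thus $|(V_J+w)\setminus V_J|<|V_J|/L$ for every $w\in D$. The left side is subadditive in $w$, so $V_J+w$ meets $V_J$ for every $w\in LD$. That is,
$$LD\subset V_J-V_J.\tag{3}$$
By (a), any $(u,0)\in LD$ has $|u|\le r$. Repeating a shorter sum $\lfloor L/\ell\rfloor$ times gives
$$(u,0)\in\ell D,\ \ 1\le\ell\le L\quad\Longrightarrow\quad|u|\le\ell\xi,\qquad\xi:=2r/L=n^{-1/2+o(1)}.\tag{4}$$

Next we bound the size of
$$\Omega=\{g:(u,g)\in(L/4)D\text{ for some }|u|\le Ls\}.$$
Choose $cs^{-d}$ points $x\in\mathcal X$ at mutual distance at least $13s$, and for each an element $(x,g_x)\in D$. The sets $\Omega+(L/4)g_x$ are disjoint. Otherwise $LD$ would contain some $(u,0)$ with $|u|\ge13Ls/4-2Ls>r$. Therefore, with $T=L/(8d)$,
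$$|\Omega|\le C|G|s^d\le Cn^{d+(d+1)\alpha}<QT^d.\tag{5}$$

### B.3 Finding the lattices

The pigeonhole argument here is of the kind used in inverse Littlewood–Offord theory (Tao and Vu, 2009). Fix elements $b_j=(s\mathbf e_j,g_j)\in D$ for $j\le d$, and let $H_0$ be the group they generate. Call $(u,g)\in D$ *short* if $|u|\le s$.

**Lemma 1.** Every short $(u,g)$ has a *lift* $(v,g)$ such that $|v-u|\le C\xi$ and $m(v,g)\in H_0$ for some $1\le m\le Q$.

*Proof.* The elements $mg+\sum_jc_jg_j$ with $0\le m\le Q$ and $0\le c_j<T$ lie in $\Omega$. By (5), two of them coincide. Subtracting gives $mg=\sum_jc_jg_j$ with $(m,c)\ne0$, $0\le m\le Q$ and $\|c\|_1\le L/8$. By (4),
$$|mu-sc|\le\xi(m+\|c\|_1).$$
Since $\xi=o(s)$, this forces $|c|\le2m$, and so $m\ne0$. Take $v=sc/m$. ∎

Fix one lift for each short element. Let $H$ be generated by $H_0$ and all these lifts.

**Lemma 2.** We have $[H:H_0]<Q$. Moreover, for every $(v,g)\in H$ there is $(u,g)\in\ell D$ with
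$$\ell\le\sqrt d\,|v|/s+CQ^2,\qquad|u-v|\le1.\tag{6}$$

*Proof.* Let $H'$ be generated by $H_0$ and some of the lifts, and suppose $q=[H':H_0]\le Q^2$. We show that (6) holds in $H'$ and that $q<Q$.

Each coset of $H_0$ in $H'$ contains a sum of at most $q$ lifts. The first component of that sum has norm at most $2qs$. So any $(v,g)\in H'$ equals such a sum plus $\sum_jc_jb_j$, where $\|c\|_1\le\sqrt d(|v|/s+2q)$. Replacing the lifts by their short elements moves the first component by at most $Cq\xi\le1$. This proves (6) in $H'$.

Let $\rho=Ls/(2\sqrt d)$. If $(v,0)\in H'$ and $|v|\le\rho$, then $\ell\le L$ in (6), so $|v|\le r+1<\rho/2$. A nonzero such $v$ would have an integer multiple of norm in $(\rho/2,\rho]$, which is impossible. Hence $v=0$.

It follows that the $qT^d$ elements of $H'$ with first component in $[0,Ts)^d$ have distinct second components. By (6), these lie in $\Omega$. Now (5) gives $q<Q$.

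Finally, adjoin the finitely many lifts to $H_0$ one at a time. Each multiplies the index by at most $Q$, by Lemma 1. The index therefore stays below $Q$ at every step. ∎

Define
$$\Lambda=\{v:(v,g)\in H\text{ for some }g\},\qquad\Lambda_c=\{v:(v,0)\in H\}.$$
The group $\Lambda$ contains $s\mathbb Z^d$ with finite index, so it is a lattice. The quotient $H/(\Lambda_c\times\{0\})$ embeds in $G$ and maps onto $\Lambda/\Lambda_c$. Hence $\Lambda_c$ is a lattice and
$$|G|\ge\det\Lambda_c/\det\Lambda.\tag{7}$$

### B.4 The coarse lattice is a packing

By convexity, any two points of $\mathcal X$ are joined through $0$ by at most $C/s$ steps in $\mathcal X$, each of length at most $s$. Adding the lifts of these steps shows that every $(u,g)\in D$ has a companion $(v,g)\in H$ with
$$|v-u|\le\zeta:=C\xi/s=n^{-\alpha+o(1)}.$$

Conversely, every $(v,g)\in H$ has a companion $(u,g)\in\ell D$ with $\ell\le C(|v|+\sqrt n)$. To see this, let $\rho_0\mathbb B\subset K$. While $|v|>\rho_0$, pick an element of $D$ whose first component is a grid point nearest to $\rho_0v/(2|v|)$, and subtract its companion. Each step reduces $|v|$ by at least $\rho_0/4$. Finish with (6).

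Fix $\gamma\in(0,1)$, and suppose that $\Lambda_c$ contains a nonzero $\lambda\in(1-\gamma)n(K-K)$. Passing to its largest multiple in this set, we may assume $|\lambda|\ge cn$. Since $|I|=(1-o(1))n$, there are $x,x'\in\mathcal X$ such that $u_0=|I|(x-x')$ is within $C$ of $\lambda$. Put $g_0=\sum_{i\in I}(f_i(x)-f_i(x'))$. Adding companions gives $(v_0,g_0)\in H$ with $|v_0-\lambda|\le n\zeta+C$.

The element $(\lambda-v_0,-g_0)$ belongs to $H$. Since $n\zeta+\sqrt n=o(L)$, it has a companion $(u_1,-g_0)\in LD$, and $|u_1|\le CL=o(n)$. By (3), the clients in $J$ can realize this companion. So $(u_0+u_1,0)$ is the difference of two configurations of all $n$ clients. But $|u_0+u_1|\ge cn-o(n)>r$, contradicting (a).

Thus $\Lambda_c$ packs $(1-\gamma)nK$ for large $n$. As $\gamma$ is arbitrary,
$$\det\Lambda_c\ge(1-o(1))\,n^d\operatorname{vol}K/\delta_L(K).\tag{8}$$

### B.5 The fine lattice has sub-Gaussian rounding errors

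For $i\in I$ and $x\in P$, let $q_i(x)\in\Lambda$ be the first component of the lift of the short element $(\lfloor x\rfloor,f_i(\lfloor x\rfloor)-f_i(0))$. Then $|q_i(x)-x|\le C\xi$.

For a large constant $C'$, the vectors $q_i(C'\xi\mathbf e_j)$, $j\le d$, are linearly independent. They generate a sublattice whose fundamental parallelepiped has diameter $O(\xi)=o(s')$. Let $P'$ be the union of its cells contained in $P$, so that $\operatorname{vol}P'=(1-o(1))\operatorname{vol}P$. For independent $X_i$ uniform on $P'$, the vectors
$$E_i=q_i(X_i)-X_i,\qquad i\in I,$$
are independent rounding errors for $\Lambda$.

Put $W=\max_{y\in\mathcal X^J}|\operatorname{err}(\lfloor X\rfloor,y)|$. Passing from $P$ to $P'$ costs a factor $e^{o(n)}$, so (b) gives $\mathbb Ee^{\kappa W^2}\le e^{o(n)}$.

Let $X',E',W'$ be an independent copy. The sum of the lifts for $X$, minus the sum for $X'$, is an element $(v,g)\in H$ with $|v|\le Cns'$. Since $ns'/s=o(L)$, (6) and (3) give $(u,g)\in V_J-V_J$ with $|u-v|\le1$. The clients in $J$ can therefore complete $\lfloor X\rfloor$ and $\lfloor X'\rfloor$ to two configurations with the same group sum, and hence the same output. Their true sums differ by $\sum_{i\in I}(\lfloor X_i\rfloor-\lfloor X_i'\rfloor)-u$. Consequently
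$$\Big|\sum_{i\in I}(E_i-E_i')\Big|\le W+W'+C.$$

Let $\varepsilon=\sigma/\sqrt n$ and $\Psi_i(\tau)=\ln\mathbb Ee^{\langle\tau,E_i-E_i'\rangle/\varepsilon}\ge0$. Using $|\tau|W/\varepsilon\le\kappa W^2+|\tau|^2/(4\kappa\varepsilon^2)$, we obtain, for some positive $\omega=o(1)$ and all $\tau$,
$$\frac1{|I|}\sum_{i\in I}\Psi_i(\tau)\le|\tau|^2+\omega(1+|\tau|^2).\tag{9}$$

It remains to remove the additive $\omega$. Fix $A>1$, and keep the indices with $\sum_j\Psi_i(\mathbf e_j)\le2dA$. By (9), they form at least a fraction $1-1/A$ of $I$. Let $\bar\Psi$ be the average of $\Psi_i$ over them. For $|\tau|\ge\omega^{1/4}$, (9) gives
$$\bar\Psi(\tau)\le\Big(\frac A{A-1}+o(1)\Big)|\tau|^2.\tag{10}$$

The retained vectors $(E_i-E_i')/\varepsilon$ are symmetric, and their coordinates have uniformly bounded exponential moments. So near $0$, $\bar\Psi$ is a quadratic form plus $O(|\tau|^4)$, with constants depending only on $d$ and $A$. Applying (10) on the sphere $|\tau|=\omega^{1/4}$ bounds this quadratic form. Hence (10) also holds inside that sphere.

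The retained $E_i$ and $-E_i'$ now form a family as in Definition 2, after scaling $\Lambda$ to determinant $1$. Letting $A\to\infty$ yields
$$\Gamma_d\,(\det\Lambda)^{2/d}\le(1+o(1))\,\sigma^2/n.\tag{11}$$

Combining (7), (8) and (11) gives the claimed bound on $\log|G|$ with probability at least $1-2/n$. Since $\log|G|\ge0$ always and the bound is $O(\log n)$, it also holds in expectation. ∎

## C Proofs in high dimension

### C.1 Nearly Gaussian rounding

Assume $\log n=o(d)$. The law $\mathcal N(0,I_d)$ is a mixture of uniform laws on balls $\varrho\mathbb B$, with $\varrho^2\sim\chi^2_{d+2}$. Choose $t=o(1)$ so that $\varrho\in[(1-t)\sqrt d,2\sqrt d]$ with probability at least $1-1/(nd)$.

Apply the smooth covering theorem with $\epsilon=1/(nd)$, scaled so that its conclusion starts at radius $(1-t)\sqrt d$. This gives a lattice $\Lambda$ with
$$\det\Lambda=(2\pi e)^{d/2}2^{-o(d)}$$
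and covering radius at most $2\sqrt d$. The ball $\sqrt d\,\mathbb B$ contains $2^{o(d)}$ of its points, so its minimum distance is at least $2^{-o(d)}\sqrt d$.

Draw $\varrho$ conditioned on the above interval. Let $E$ be uniform among the points of a uniform coset that lie in $\varrho\mathbb B$. This rounding error satisfies $|E|\le2\sqrt d$ and has density at most $(1-1/(nd))^{-2}\varphi_1$.

After scaling by $\sigma\sqrt{(1-\gamma)/n}$, Proposition 2 applies with $Z=0$, $\gamma=1/d$ and $\theta=1-O(1/d)$. By (2), the lattices $\Lambda_k$ used at the different levels satisfy
$$\log\operatorname{vol}(n\mathbb B)-\mathbb E\log\det\Lambda_k=C_0+o(d).\tag{12}$$
All their rounding errors and covering radii are at most $\beta:=2\sigma\sqrt{d/n}$.

### C.2 Proof of Theorem 2

*Upper bound.* Scale an optimal packing lattice to minimum distance $2n(1+1/d)$. The minimum distance of a lattice times the last successive minimum of its dual is at most $d$ (Banaszczyk, 1993). Hence our lattice has a basis whose dual vectors have length at most $d^2/(2n)$.

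Rounding this basis to $\Lambda_k$ applies a linear map within $d^3\beta/(2n)\le d^{-3/2}$ of the identity in operator norm. The resulting sublattice has minimum distance greater than $2n(1+\beta)$ and determinant $O(1)\operatorname{vol}(n\mathbb B)/\delta_L(\mathbb B)$. The server can recover the rounded sum from its class, and (12) gives the bound.

*Lower bound.* We use a confusability argument, as in Witsenhausen (1976), and again absorb private randomness into $S$. Let $w=d^{-1/2}$ and $t=nd$. For each $b\in\{-t,\dots,t\}^d$, take a cube of side $w$ centered at $(w+1/d)b$. Divide it into subcubes of side $h\sim\sigma/(nd)$, whose centers we call grid points. There are $e^{o(d^2)}$ grid points in all.

For grid points with $|x-x'|\le2n$, consider the admissible configuration in which client $i$ holds $x$, a fixed other client holds $-(x+x')/2$, and the rest hold $0$. By the Gaussian tail and a union bound, all these configurations have error below $1/(2d)$, except with probability $e^{-d^2}$.

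On this event, suppose that client $i$ sends the same message for grid points $x,x'$ in different cubes. Then $|x-x'|>2n$. Otherwise the configurations for $(x,x')$ and $(x',x)$ would have the same output, while their sums differ by at least $1/d$.

For a given message, choose one such point in each cube where it occurs. The balls of radius $n$ around these points are disjoint and lie in a cube of side $(2t+1)(w+2/d)$. Repeating this cube periodically gives a sphere packing. If $m_i(b)$ is the number of messages used on the grid of cube $b$, summing over messages yields
$$\operatorname*{avg}_b\,m_i(b)\le|G|\,\frac{\delta(\mathbb B)(w+2/d)^d}{\operatorname{vol}(n\mathbb B)}.\tag{13}$$

Let $v_i(b)$ be the mean conditional variance, per coordinate, of a uniform grid point of cube $b$ given its message. Spreading the point uniformly over its subcube and using the Gaussian entropy bound gives
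$$\log m_i(b)\ge d\log w-\frac d2\log\big(2\pi e(v_i(b)+h^2/12)\big).\tag{14}$$
If $\sum_ib_i=0$, independent uniform inputs in these cubes are admissible. They remain independent given $S$ and all messages. Hence $\sum_i\mathbb E_Sv_i(b_i)\le\sigma^2$.

The $b_i$ can be coupled to sum to zero with uniform marginals. Use opposite pairs and, for odd $n$, one triple. In each coordinate, with $a$ uniform on $\{-t,\dots,t\}$, the triple is $(a,a+t,-2a-t)$ if $a\le0$, and $(a,a-t-1,t+1-2a)$ otherwise.

So $v_i(b)$ averages at most $\sigma^2/n$ over $i$, $b$ and $S$. Jensen's inequality with (13) and (14) gives the bound. The exceptional event contributes only $O(d^2e^{-d^2})$. ∎

### C.3 Proof of Theorem 3

Use the rounding of C.1, where now $\beta=o(1)$. The vectors $y_i=(\lambda_i+U_i)/(1+\beta)$ lie in $\mathbb B$. Their mean lies in a known coset of $\Lambda'=\Lambda_k/(n(1+\beta))$, and it suffices to recover this mean. For some $\beta'=o(1)$, the lattice $\Lambda'$ has covering radius at most $\beta'$ and minimum distance at least $\beta'2^{-o(d)}$. All estimates below are uniform in $k$.

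**Step 1: Short lists.** Fix $t\in(0,1/4)$ and a $t$-net of $\mathbb B$ with at most $(3/t)^d$ points. For each net point $x$, define
$$A_x=\{\lambda\ne0:\ |\lambda|\le1+t+\langle x,\lambda/|\lambda|\rangle\}.$$
Since $\max_\phi(1+|\cos\phi|)\sin\phi=\sqrt{27/16}$, this set lies in a cylinder of radius $\sqrt{27/16}+t$ and length $6$. For large $d$, each of $A_x$ and $\frac54\mathbb B$ therefore contains at most
$$N=\big(\sqrt{27/16}+2t\big)^d\operatorname{vol}\mathbb B/\det\Lambda'$$
points of $\Lambda'$.

Take a prime $p\in[2^{td}N,2^{td+1}N]$ and a uniform homomorphism $\chi:\Lambda'\to\mathbb Z_p$, with kernel $\Lambda_c$. Put $m=\lceil2t^{-1}\log(3/t)\rceil$. We bound $|A_x\cap\Lambda_c|$ by the linear independence argument of Zyablov and Pinsker (1981).

First, any $j\le m$ linearly independent vectors $z_1,\dots,z_j\in\Lambda'\cap3\mathbb B$ remain independent modulo $p$. Indeed, by pigeonhole, a nontrivial relation modulo $p$ could be rescaled to have coefficients $|c_i|\le2p^{1-1/m}$. Then $\sum_ic_iz_i/p$ would be a nonzero lattice vector of length at most $6mp^{-1/m}$. Since $p\ge(\beta')^{-d}$, this is below the minimum distance.

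Such $j$ vectors thus all lie in $\Lambda_c$ with probability $p^{-j}$. Except with probability $2^{-td}+(3/t)^d2^{-tdm}=o(1)$, the following hold:

- The minimum distance of $\Lambda_c$ exceeds $5/4$.
- No list $A_x\cap\Lambda_c$ contains $m$ linearly independent vectors.

Fix such a $\chi$. By a volume bound in its span, each list has at most $7^m$ elements. No list contains both $\lambda$ and $-\lambda$, since that would give $|\lambda|\le1+t$.

**Step 2: Labels.** An *orientation* declares one member of each nonzero pair $\{\lambda,-\lambda\}\subset\Lambda_c$ positive. A random orientation makes a given list entirely positive with probability at least $2^{-7^m}$. By a union bound, there is a family of $O_t(d)$ orientations such that every list is entirely positive in one of them. The label of $y\in\mathbb B$ is the index of such an orientation for its nearest net point.

Client $i$ sends $\chi(\lambda_i/(n(1+\beta)))$, and places its label in a cyclic factor of $G$ reserved for it. The labels cost $O_t(n\log d)=o(d)$ bits in total.

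**Step 3: Decoding.** Suppose that two rounded configurations $(y_i)$ and $(y_i')$ have the same group sum, and that their means differ by $\lambda\ne0$. Then $\lambda\in\Lambda_c$, and $y_i,y_i'$ have the same label for each $i$. Put $u=\lambda/|\lambda|$.

- If $\lambda$ is positive for this label, then $-\lambda$ is absent from the list used by $y_i'$. Hence $|\lambda|>1-\langle y_i',u\rangle\ge\langle y_i-y_i',u\rangle$.
- Otherwise $\lambda$ is absent from the list used by $y_i$. Hence $|\lambda|>1+\langle y_i,u\rangle\ge\langle y_i-y_i',u\rangle$.

Averaging over $i$ gives $|\lambda|>|\lambda|$, a contradiction. The server therefore always recovers the rounded sum, and Proposition 2 makes the output exact. By (12), the cost is at most
$$C_0+d\log\big(\sqrt{27/16}+2t\big)+td+o(d).$$
Letting $t\to0$ completes the proof. ∎
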